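# The Cost of Solving Empirical Bayes via Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Teh, Jabbour and Polyanskiy showed that a transformer with $O(1/\epsilon)$ parameters reaches regret $\epsilon$ for Poisson means under empirical Bayes, and found that linear attention nearly matches softmax attention in experiments. This work determines what linear attention needs. Consider priors on $[0,h]$ with $h\ge1$, let $\epsilon/h$ be below a small absolute constant, and put $\lambda=\log(h/\epsilon)$. For one network to have regret $\epsilon$ at all large lengths, the smallest state size and the smallest untied parameter count are both of order $\sqrt{h\lambda}$ when $\lambda\le h$, and $\lambda/\log(e\lambda/h)$ otherwise. The lower bound allows any depth, any weights, and any continuous token-wise maps of polynomial growth. At finite precision we prove a memory lower bound that holds at each single length, covers recurrent variants, and is tight for $\epsilon\le1$. Softmax attention escapes these limits: with gated feed-forward blocks and no layer normalization, one fixed network has vanishing regret for every $h$.

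## 1 Introduction

Pretrained transformers are fast and accurate empirical Bayes (EB) estimators [TJP25]. The fastest one tested in that work uses linear attention, in which tokens communicate only through a fixed number of averages. The prior, however, is an infinite-dimensional object. We ask how many averages it takes to compete with an oracle who knows it.

*Poisson-EB task:* Means $\theta_1,\dots,\theta_n$ are drawn i.i.d. from an unknown prior $G\in\mathcal P([0,h])$, and we see conditionally independent counts $X_i\sim\mathrm{Poi}(\theta_i)$. Write $p_\theta(x)=e^{-\theta}\theta^x/x!$ and $f_G=\int p_\theta\,dG$. The oracle uses the posterior mean
$$\theta_G(x)=(x+1)\frac{f_G(x+1)}{f_G(x)},\tag{1}$$
whose mean-squared error is $\mathsf{mmse}(G)$. If an estimator $\Gamma$ outputs $\hat\theta_1,\dots,\hat\theta_n$ and has mean-squared error $\mathsf{MSE}_n(\Gamma;G)$ per coordinate, then
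$$\mathsf{Regret}_n(\Gamma;G)=\mathsf{MSE}_n(\Gamma;G)-\mathsf{mmse}(G)=\frac1n\sum_{i}\mathbb E\big(\hat\theta_i-\theta_G(X_i)\big)^2.$$
Call $\Gamma$ *$\epsilon$-accurate* if there is an $N$ such that its regret is at most $\epsilon$ for all $n\ge N$ and all $G\in\mathcal P([0,h])$. This is the guarantee of [TJP25, Corollary 4.3], obtained there with $O_h(1/\epsilon)$ parameters.

*The cost of linear attention.* Assume $h\ge1$ and $\epsilon\le c_0h$, where $c_0$ is a small absolute constant. Define
$$\lambda=\log\frac h\epsilon,\qquad m^\star=\begin{cases}\sqrt{h\lambda}&\lambda\le h,\\[2pt] \lambda/\log(e\lambda/h)&\lambda>h.\end{cases}$$
For the architectures of Section 3.2, we prove the following.

1. In Section 4.1, we show that the smallest $\epsilon$-accurate linear-attention transformers have $\Theta(m^\star)$ state entries and $\Theta(m^\star)$ untied parameters. For fixed $h$, the optimal state size is $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$. With $o(\sqrt h)$ entries, there is a prior on which the oracle has error $o(h)$ but the network, on long inputs, has error at least $(1-o(1))h$.

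2. In Section 4.2, we show that regret $\epsilon$ at even one length requires $\Omega(m^\star\lambda)$ bits of memory. This applies to any stack of finite-precision recurrent layers, and it is tight for $\epsilon\le1$.

3. In Section 4.3, we construct one softmax transformer, with gated blocks and no layer normalization, that is $\epsilon$-accurate for every $h$ and every $\epsilon$.

Thus, for fixed $h$, the bound $O(1/\epsilon)$ improves to $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ for linear attention and no further. For softmax attention it improves to a constant.

## 2 Related work

**Transformers for empirical Bayes.** The construction of [TJP25] keeps one coordinate for each count up to a threshold beyond $h$, and a remark there adapts it to linear attention. That paper leaves the comparison of linear attention frameworks open. The follow-up [CTHP26] bounds the regret of an ideally pretrained estimator, also beyond its training length. Neither gives a lower bound on the architecture.

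**Limits of bounded-state models.** Separations from softmax attention are known for copying, recall and related discrete tasks at finite precision [JBKM24, A+24, SHT24]. For supervised regression with routing, [ACE26] bounds the real-valued state of specific recurrent classes. For sum-pooling networks [Z+17], the dimension needed for exact representation is studied in [W+19]. Learning from a fixed list of averages is the subject of [GBKT21]. Our inputs are unlabeled i.i.d. counts, our loss is regret, and later averages may depend on earlier ones. To handle this dependence we use the classical adversary argument for adaptive linear information [GM80].

**Mixture approximation.** The closest quantitative result is [MWY24]. It finds the number of atoms needed to approximate a Gaussian mixture, and its formula has the same shape as $m^\star$. That lower bound concerns finite mixtures and does not apply to arbitrary functions of averages. We borrow the perturbation of Bayes rules from [PW21], the use of complex generating functions from [PSW17], and the quadratic partition for Poisson mixtures from [SW22].

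**Length generalization.** Softmax attention with bounded logits disperses on long inputs [VPBP24], and a standard remedy multiplies the logits by $\log n$ [CC22]. Our fixed network is not told $n$. It obtains a growing scale from the largest count.

## 3 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Baselines description

**The MLE.** The estimate $\hat\theta_i=X_i$ ignores the other tokens and has mean-squared error at most $h$.

**Robbins' estimator.** Let $f_n$ be the empirical mass function of the counts. Robbins' estimator [Rob56] is $\mathsf{Rob}(x)=(x+1)f_n(x+1)/f_n(x)$. By [PW21, Theorem 2],
$$\sup_{G\in\mathcal P([0,h])}\mathsf{Regret}_n(\mathsf{Rob};G)=O_h\Big(\frac1n\Big(\frac{\log n}{\log\log n}\Big)^2\Big),\tag{2}$$
and this order is minimax.

### 3.2 Transformer architecture

A transformer embeds each count, applies attention and feed-forward blocks with residual connections, and decodes each token. As in [TJP25], there is no masking or positional encoding.

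**Linear attention.** A head with queries $q_i$, keys $k_j$, values $v_j$ and feature map $\phi$ returns
$$\phi(q_i)^\top S,\qquad S=\frac1n\sum_j\phi(k_j)v_j^\top.$$
The *state size* $m$ is the total number of entries of these matrices over all heads and layers. We also allow the normalized heads of [KVPF20], with $\phi>0$, and then count the entries of $\frac1n\sum_j\phi(k_j)$ too.

The *size* of a network is the number of entries of its weight matrices and biases, with a shared layer counted at each use. Size statements assume that $\phi$ acts coordinatewise and that head dimensions do not exceed the embedding dimension. The size is then at least $m$.

**Token-wise maps.** In the lower bounds of Section 4.1, the embedding, feature maps, feed-forward blocks and decoder are arbitrary continuous maps of polynomial growth. This includes networks of any width and layer normalization with a positive stabilizer.

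Our constructions use an affine embedding and decoder, no normalization, and the gated blocks of [Sha20]:
$$z\mapsto z+W_3\big(\mathrm{ReLU}(W_1z+b_1)\odot(W_2z+b_2)\big).$$
Such blocks compute affine maps, ReLUs and products exactly, since $uv=\mathrm{ReLU}(u)v-\mathrm{ReLU}(-u)v$. A layer may have no heads, and the magnitude of the weights is unrestricted.

## 4 Understanding linear attention

### 4.1 Expressibility of linear attention

Every linear-attention transformer has a level of regret that longer inputs cannot remove.

**Theorem 4.1.** *Let $h\ge1$, and let $\Gamma$ be a linear-attention transformer with state size at most $m$. Some $G\in\mathcal P([0,h])$ satisfies*
$$\liminf_{n\to\infty}\mathsf{Regret}_n(\Gamma;G)\ge h\exp\Big(-C-Cm\log\big(1+\tfrac mh\big)\Big).$$
*If $m\ge\max(h,6)$, the right side can be replaced by $h\,(h/(Cm))^{m+2}$.*

A matching construction exists.

**Theorem 4.2.** *Let $h\ge1$ and $\epsilon\le c_0h$. There is an $\epsilon$-accurate linear-attention transformer with identity feature map, constant embedding dimension, and size $O(m^\star)$. Moreover:*

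*(i) its state size is at most $(1+o(1))m^\star$ as $\lambda/h\to\infty$;*

*(ii) for fixed $h$ and $\epsilon\to0$, one can take $N=O_h\big(\epsilon^{-1}(\log\epsilon^{-1}/\log\log\epsilon^{-1})^2\big)$;*

*(iii) it stays $\epsilon$-accurate when each state entry is rounded to $O(\log(h^2/\epsilon))$ bits.*

Proofs are in Appendix B. For the lower bound, we build a linear family of priors on which the map from the prior to the Bayes rule is quantitatively injective (Lemma B.1). The main difficulty is to lose no power of $h$ in this estimate. Two distant members of the family then produce the same limiting state. For the upper bound with $\lambda\le h$, we replace the frequencies in Robbins' formula by their projections onto piecewise polynomials.

**Corollary 4.3.** *Let $h\ge1$ and $\epsilon\le c_0h$. Among $\epsilon$-accurate linear-attention transformers, the least state size and the least size both lie between $cm^\star$ and $Cm^\star$. As $\lambda/h\to\infty$, the least state size is $(1+o(1))m^\star$.*

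So storing one frequency per count is optimal to first order when $\lambda\gg h$, and wasteful when $\lambda\ll h$. Far below $\sqrt h$ entries, the whole benefit of empirical Bayes can be lost.

**Theorem 4.4.** *Let $\Gamma$ be a linear-attention transformer with state size $m$, and suppose $\gamma=((m+1)/\sqrt h)^{2/5}\le1/8$. Some $G\in\mathcal P([0,h])$ satisfies*
$$\mathsf{mmse}(G)\le257\gamma h,\qquad\liminf_{n\to\infty}\mathsf{MSE}_n(\Gamma;G)\ge(1-44\gamma)h.$$

### 4.2 Do recurrent variants help?

The results above concern one network used at all large lengths. With exact arithmetic, some such requirement is necessary for a bound on the state size. At a fixed $n$, the single average of $(n+1)^{\min(X_i,K+1)}$ determines $f_n(0),\dots,f_n(K)$, and a wide decoder can look up Robbins' estimate. This is the encoding of [Z+17].

Finite precision removes this possibility. Say that a deterministic estimator on $n$ tokens has *memory $B$* if, for every interval $J$ of positions, its outputs on $J$ are determined by $(X_i)_{i\in J}$ and a message taking at most $2^B$ values. The message may be any function of the whole input.

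Linear attention with a $B$-bit state has memory $B$. So does any stack of recurrent layers, scanning in either direction, whose states and convolution buffers total $B$ bits: the message lists the states entering $J$. This covers Mamba [GD23], gated linear attention [Y+24a] and the delta rule [Y+24b] at finite precision.

**Theorem 4.5.** *Let $h\ge1$ and $\epsilon\le c_0h$. Suppose that, at some length $n$, an estimator with memory $B$ has regret at most $\epsilon$ for all $G\in\mathcal P([0,h])$. Then $B\ge cm^\star\lambda$.*

If $\epsilon\le1$, then $\log(h^2/\epsilon)\le2\lambda$, so Theorem 4.2(iii) attains this bound. For fixed $h$, the optimal memory is therefore $\Theta(\log^2(1/\epsilon)/\log\log(1/\epsilon))$ bits as $\epsilon\to0$.

### 4.3 Comparison with softmax attention

We now keep the token-wise blocks and change the attention.

**Theorem 4.6.** *Consider softmax transformers with gated blocks and no normalization.*

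*(a) For all $h\ge1$ and $\epsilon>0$, some transformer with one head and size at most $C$ has regret at most $\mathsf{Regret}_n(\mathsf{Rob};G)+\epsilon$, for all $n$ and all $G\in\mathcal P([0,h])$.*

*(b) There is a single transformer $\Gamma_\infty$, with five attention layers and fixed weights, such that for every $h\ge1$,*
$$\sup_{G\in\mathcal P([0,h])}\mathsf{Regret}_n(\Gamma_\infty;G)=O_h\big((\log n)^{-3/4}\big).$$

Part (a) compresses the attention pattern of [TJP25, Theorem 4.1], using weights that depend on $h$ and $\epsilon$. In part (b), the largest count sharpens the attention, and the other counts serve as a grid on which the network searches for Robbins' ratio.

## 5 Conclusion, limitation and future work

We have found the state size and parameter count that linear attention needs for Poisson-EB, up to absolute constants and jointly in the range and the accuracy. The answer grows slowly with the accuracy, which is consistent with the good performance of linear attention in [TJP25]. It grows at least like $\sqrt h$ with the range.

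**Limitation.** The results concern expressibility and do not address training. Our constants are too weak to give useful numbers for the trained models of [TJP25]. The network $\Gamma_\infty$ converges slowly and relies on unbounded logits. Natural next questions are the leading constant when $\lambda\le h$ and the state size for multi-dimensional counts.

## Appendix A: Detailed discussion on setups

### A.1 Elementary estimates

Stirling's bounds and $(\sqrt x-\sqrt\theta)^2\le x\log(x/\theta)-x+\theta\le(x-\theta)^2/\theta$ give
$$\frac{e^{-(x-\theta)^2/\theta}}{e\sqrt{x\vee1}}\le p_\theta(x)\le\frac{e^{-(\sqrt x-\sqrt\theta)^2}}{\sqrt{x\vee1}}.\tag{3}$$
Fourier inversion gives
$$p_\theta(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\theta(e^{it}-1)-itx}\,dt.\tag{4}$$
The integrand has modulus at most $e^{-\theta t^2/5}$, so $p_\theta(x)\le\theta^{-1/2}$.

For $X\sim\mathrm{Poi}(\theta)$ with $\theta\le h$ and $h\ge1$, we use the standard bounds
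$$\mathbb E(X-\theta)^4\le4h^2,\qquad\mathbb P(|X-\theta|\ge u)\le2e^{-u^2/(2(h+u))},\qquad\mathbb P(X\ge K)\le(eh/K)^K\quad(K\ge h).\tag{5}$$
Finally, $1+u\le eu$ and $\log(eu)\le2\sqrt u$ for $u\ge1$. Together with $\log(1+u)\le u$, these give
$$m^\star\log(1+m^\star/h)\le\lambda,\qquad m^\star\ge\tfrac12\sqrt{h\lambda}.\tag{6}$$

### A.2 What linear attention sees

**Lemma A.1.** *Fix a linear-attention transformer $\Gamma$ with state size $m$ and a prior $G_0\in\mathcal P([0,h])$. There are bounded measurable functions $\Psi_1,\dots,\Psi_m$ on $[0,h]$ and a rule $g_0$ of polynomial growth with the following property. If $G\in\mathcal P([0,h])$ and $\int\Psi_l\,dG=\int\Psi_l\,dG_0$ for all $l$, then*
$$\liminf_n\mathsf{Regret}_n(\Gamma;G)\ge\sum_xf_G(x)\big(g_0(x)-\theta_G(x)\big)^2.$$

*Proof.* Number the state entries layer by layer. By induction, the representation of token $i$ depends only on $X_i$ and on earlier state entries. Hence
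$$s_l=\sum_xf_n(x)\psi_l(x;s_{<l}),\qquad\hat\theta_i=g(X_i;s),$$
where $\psi_l$ and $g$ do not depend on $n$. They are continuous in $s$ and bounded by a polynomial in $x$, locally uniformly in $s$. The same holds for normalized heads, with the normalizers ranging over $(0,\infty)$, because such a head outputs a convex combination of the rows of $S$ divided by their normalizers.

Define $s_l(G)=\sum_xf_G(x)\psi_l(x;s_{<l}(G))$. Almost surely, $f_n\to f_G$ pointwise and all empirical moments converge. Generalized dominated convergence and induction on $l$ give $s\to s(G)$ almost surely. By Fatou's lemma,
$$\liminf_n\mathsf{Regret}_n(\Gamma;G)\ge\sum_xf_G(x)\big(g(x;s(G))-\theta_G(x)\big)^2.$$
Take $\Psi_l(\theta)=\sum_xp_\theta(x)\psi_l(x;s_{<l}(G_0))$ and $g_0=g(\cdot\,;s(G_0))$. Under the hypothesis on $G$, induction on $l$ gives $s(G)=s(G_0)$. ∎

## Appendix B: Technical proofs

We take $c_0$ small enough that $\lambda$ exceeds any absolute constant required below.

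### B.1 A family of separated Bayes rules

Fix an integer $k\ge\max(8,\sqrt h)$. Let $\delta=h/(2k)$ and $t_j=h/2+j\delta$ for $1\le j\le k$. Write $Q=[-\frac12,\frac12]^k$ and $|a|^2=\frac1k\sum_ja_j^2$.

For $a\in Q$ with $\sum_j a_j=0$, let $G_a$ put mass $(1+a_j)/k$ on $t_j$. Denote its mixture and Bayes rule by $f_a$ and $\theta_a$. Note that $f_0/2\le f_a\le3f_0/2$.

**Lemma B.1.** *There is a subspace $V\subset\{a:\sum_j a_j=0\}$ of dimension at least $k/2$ such that*
$$\sum_xf_0(x)\big(\theta_a(x)-\theta_b(x)\big)^2\ge h\kappa\,|a-b|^2\qquad\text{for all }a,b\in V\cap Q.$$
*If $k\le h$, then $\kappa=e^{-Ck^2/h}$. If $k>h$, then $\kappa=(h/(Ck))^k$ and $\dim V\ge k-2$. In both cases $\log(1/\kappa)\le Ck\log(1+k/h)$.*

*Proof.* Put $v=a-b$, $d=f_a-f_b=\frac1k\sum_jv_jp_{t_j}$ and $\rho=d/f_b$. Write $\Delta\rho(x)=\rho(x+1)-\rho(x)$. By (1),
$$|\theta_a-\theta_b|=\theta_b\,\frac{f_b}{f_a}\,|\Delta\rho|\ge\frac h6|\Delta\rho|.\tag{7}$$

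**Case $k\le h$.** Let $\Lambda=k^2/h\ge1$.

*Step 1: the mixtures differ.* Set $\omega=\pi/\delta=2\pi k/h$ and $R=\sqrt{1+\omega^2}\le7$. Consider the entire function
$$F(z)=\sum_xd(x)z^x=\frac1k\sum_jv_je^{t_j(z-1)}.$$
The functions $e^{it_jy}$ are orthogonal on $[-\omega,\omega]$, so $\int_{-\omega}^{\omega}|F(1+iy)|^2dy=4\pi|v|^2/h$.

Gabriel's inequality [Gab28] states that, for $F$ analytic on a closed disc, the arc-length integral of $|F|^2$ over a convex curve in the disc is at most twice its integral over the boundary circle. Our segment is a chord of the circle $|z|=R$. Parseval's identity on that circle gives
$$|v|^2\le hR\sum_xd(x)^2R^{2x}.\tag{8}$$

The function $\theta\mapsto p_\theta(x)$ is unimodal with integral one. Therefore, for $s\ge1$,
$$\frac1k\sum_jp_{st_j}(x)\le\frac1{k\delta}+\frac1k\max_jp_{st_j}(x)\le\frac2h+\frac{\sqrt2}{k\sqrt h}\le\frac4h.$$
Taking $s=1$ gives $f_0\le4/h$. Taking $s=R^2$ and using $p_t(x)R^{2x}=e^{\omega^2t}p_{R^2t}(x)$ gives $f_0(x)R^{2x}\le(4/h)e^{4\pi^2\Lambda}$. With (8), this yields
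$$\sum_x\frac{d(x)^2}{f_0(x)}\ge\frac{e^{-4\pi^2\Lambda}}{28}|v|^2\ge e^{-43\Lambda}|v|^2.$$

*Step 2: they differ in the bulk.* Let $I$ be the set of nonnegative integers in $[h/2-100k,\,h+100k]$. Cauchy–Schwarz gives $d^2/f_0\le\frac1k\sum_jv_j^2p_{t_j}$. By (5), the terms with $x\notin I$ total at most $2e^{-49\Lambda}|v|^2\le\frac12e^{-43\Lambda}|v|^2$. Since $d^2/f_0\le\frac94f_0\rho^2\le9\rho^2/h$, we obtain
$$\sum_{x\in I}\rho(x)^2\ge\frac h{18}e^{-43\Lambda}|v|^2.\tag{9}$$
Every $x\in I$ is at most $101h$ and lies within $101k$ of some $t_j$. Hence (3) gives
$$f_0(x)\ge\frac{c\,e^{-C\Lambda}}{k\sqrt h}\ge\frac{e^{-C'\Lambda}}h\qquad(x\in I).\tag{10}$$

*Step 3: the Bayes rules differ.* As $|I|\le202h$, we can split $I$ into at most $k/4$ intervals of length at most $\ell=Ch/k$. Define $V$ by requiring that $\sum_jv_j=0$ and that $d$ vanish at the left endpoint of each interval. These conditions are linear in $v$, so $\dim V\ge k-1-k/4\ge k/2$.

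For $v\in V$, the function $\rho$ also vanishes at these endpoints. Cauchy–Schwarz on each interval gives $\sum_I\rho^2\le\ell^2\sum_I(\Delta\rho)^2$. Combining this with (7), (9) and (10),
$$\sum_xf_0(\theta_a-\theta_b)^2\ge\frac{e^{-C\Lambda}}h\cdot\frac{h^2}{36\ell^2}\cdot\frac h{18}e^{-43\Lambda}|v|^2\ge he^{-C'\Lambda}|v|^2.$$
The last step uses $k^2\ge h$.

**Case $k>h$.** Define $V$ by $\sum_jv_j=0$ and $d(0)=0$. Put $u_j=t_j/h\le1$ and $\mu_x=\sum_jv_je^{-t_j}u_j^x$. Since $\rho(x)=\mu_x/\sum_j(1+b_j)e^{-t_j}u_j^x$, we have $|\mu_x|\le k|\rho(x)|$.

The absolute values of the coefficients of the Lagrange polynomial $\prod_{i\ne j}(u-u_i)/(u_j-u_i)$ sum to at most
$$\frac{2^{k-1}(2k)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^k.$$
Thus $|v_j|e^{-t_j}\le(8e)^k\max_{x<k}|\mu_x|$. Using $t_j\le k$ and $\rho(0)=0$, we get
$$|v|\le k^2(8e^2)^k\max_{x<k}|\Delta\rho(x)|.$$
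For $x<k$ we also have $f_0(x)\ge e^{-h}(h/2)^x/x!\ge(h/(2ek))^k$. Apply (7) at the maximizing $x$. ∎

### B.2 Lower bounds on the state size

*Proof of Theorem 4.1.* Apply Lemma A.1 with $G_0$ the uniform prior on $t_1,\dots,t_k$. Let
$$W=\Big\{a\in V:\sum_ja_j\Psi_l(t_j)=0\text{ for all }l\Big\}.$$
Then $\dim W\ge\dim V-m$. A vertex $a$ of the polytope $W\cap Q$ has at least $\dim W$ coordinates equal to $\pm\frac12$, so $|a|^2\ge(\dim V-m)/(4k)$.

Lemma A.1 applies to $G_a$ and $G_{-a}$ with the same rule $g_0$. The average of the two resulting lower bounds is at least
$$\frac14\sum_xf_0\big[(g_0-\theta_a)^2+(g_0-\theta_{-a})^2\big]\ge\frac18\sum_xf_0(\theta_a-\theta_{-a})^2\ge h\kappa\,\frac{\dim V-m}{8k}.$$

For the first claim take $k=\max(8,\lceil\sqrt h\rceil,4m)$. The bound is then at least $h\kappa/32$, and $k\log(1+k/h)\le C+Cm\log(1+m/h)$.

For the second claim take $k=m+3$, so that $\dim V-m\ge1$ by Lemma B.1. This gives the exponent $m+3$. It implies the stated bound, because $h/(Cm)\ge1/(Cm)\ge (C')^{-(m+2)}$ and the extra factors can be absorbed into the constant. ∎

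*Proof of Theorem 4.4.* Let $w=\sqrt{h/\gamma}$ and $r=\lceil(m+1)/\gamma\rceil$. Since $2rw\le4\gamma h$, we can place $r$ intervals of length $w$, separated by gaps of length $w$, inside $[(1-4\gamma)h,h]$. Let $G_0$ have density $\frac2{rw}\sin^2(\pi(\theta-t)/w)$ on each such interval $[t,t+w]$.

This density has Fisher information $\mathcal I=4\pi^2/w^2\le40\gamma/h$. The van Trees inequality [GL95] gives
$$\mathsf{mmse}(G_0)\ge\frac1{\mathbb E_{G_0}[1/\theta]+\mathcal I}\ge\frac h{(1-4\gamma)^{-1}+40\gamma}\ge(1-44\gamma)h.$$

Richter's theorem [Ric57] states that the integrals of any $q$ integrable functions against a positive measure are matched by a positive measure on the same space with at most $q$ atoms. Apply it to $G_0$, on the union of the intervals, with these functions:

- the $r$ interval indicators;
- the functions $\Psi_1,\dots,\Psi_m$ of Lemma A.1;
- the risk $\theta\mapsto\mathbb E_\theta(g_0(X)-\theta)^2$.

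We obtain a prior $G$ with at most $r+m+1$ atoms and mass $1/r$ in each interval. By Lemma A.1,
$$\liminf_n\mathsf{MSE}_n(\Gamma;G)\ge\mathbb E_G(g_0(X)-\theta)^2=\mathbb E_{G_0}(g_0(X)-\theta)^2\ge\mathsf{mmse}(G_0).$$

All but at most $m+1$ intervals contain exactly one atom of $G$. Consider the rule that outputs that atom when $X$ is at distance less than $w/2$ from such an interval, and outputs $X$ otherwise.

If $|X-\theta|<w/2$, its error is zero unless $\theta$ lies in an exceptional interval, in which case the error is $|X-\theta|$. If $|X-\theta|\ge w/2$, its error is at most $|X-\theta|+3w/2\le4|X-\theta|$. Therefore
$$\mathsf{mmse}(G)\le\frac{m+1}rh+\frac{16\,\mathbb E(X-\theta)^4}{w^2/4}\le257\gamma h.\qquad∎$$

### B.3 Lower bound on memory

*Proof of Theorem 4.5.* We show that the outputs on a short interval identify the prior within a large code, while the inputs on that interval carry too little information to do so.

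Take $k=\lfloor\alpha m^\star\rfloor$ for a small absolute constant $\alpha$. By (6), Lemma B.1 applies and holds with $\kappa=e^{-\lambda/100}$.

**The code.** Every central section of the unit cube $Q$ has volume at least one in its own dimension [Vaa79]. In dimension $r=\dim V\ge k/2$, a Euclidean ball of radius $\sqrt k/25$ has volume at most $(4\pi e/625)^{r/2}\le2^{-k}$. So there is a set $\mathcal C\subset V\cap Q$ of $2^k$ points with pairwise distances at least $1/25$ in the norm $|\cdot|$.

Put $D=\lfloor\lambda/20\rfloor$ and
$$\mathcal A=\Big\{\tfrac12\textstyle\sum_{l=0}^{D-1}100^{-l}z_l:\ z_l\in\mathcal C\Big\}\subset V\cap Q.$$
If two such sums $a,b$ first differ at level $l$, then
$$|a-b|\ge\tfrac12\,100^{-l}\big(\tfrac1{25}-\tfrac1{99}\big)\ge100^{-l-1},\qquad\|a-b\|_\infty\le100^{-l}.$$
Hence $\mathcal A$ has $2^{kD}$ elements, and distinct codewords satisfy
$$|a-b|^2\ge e^{-\lambda/2},\qquad\|a-b\|_\infty\le100|a-b|.$$

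**Codewords disagree often.** We have the identity
$$\theta_a(x)-\theta_b(x)=\frac1{kf_a(x)}\sum_j(a_j-b_j)\,p_{t_j}(x)\,\big(t_j-\theta_b(x)\big).$$
Since $1\le2(1+b_j)$ and $f_b\le3f_a$, the function $Z=(\theta_a-\theta_b)^2$ satisfies
$$Z(x)\le36\|a-b\|_\infty^2\,\mathrm{Var}_b(\theta\mid x)\le36\|a-b\|_\infty^2\,\mathbb E_b[(\theta-x)^2\mid x].$$
Jensen's inequality, (5) and $f_0\le2f_b$ give $\mathbb E_{f_0}Z^2\le Ch^2|a-b|^4$. Lemma B.1 gives $\mathbb E_{f_0}Z\ge h\kappa|a-b|^2$.

By the Paley–Zygmund inequality, the event $Z\ge\frac12h\kappa e^{-\lambda/2}$ has probability at least $2p$ under $f_0$, where $p=c\kappa^2$. It therefore has probability at least $p$ under the mixture of every codeword.

**Choosing an interval.** Draw $a$ uniformly from $\mathcal A$, generate the data from $G_a$, and let $w=\lceil8k\lambda/p\rceil$.

If $n\ge w$, partition the positions into intervals with lengths in $[w,2w]$. One of them, $J$, satisfies
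$$\mathbb E\,\frac1{|J|}\sum_{i\in J}\big(\hat\theta_i-\theta_a(X_i)\big)^2\le\epsilon.\tag{11}$$
Let $M$ be its message. If $n<w$, run the estimator on $\lceil w/n\rceil$ independent inputs from $G_a$, let $J$ consist of all their positions, and let $M$ be empty. Then (11) and $w\le|J|\le2w$ hold again.

**Decoding.** By Chernoff's bound and a union bound, except with probability $4^{kD}e^{-pw/8}\le1/4$, every pair of distinct codewords $b,b'$ satisfies
$$\frac1{|J|}\sum_{i\in J}\big(\theta_b(X_i)-\theta_{b'}(X_i)\big)^2\ge\frac p4h\kappa e^{-\lambda/2}>16\epsilon.$$
By Markov's inequality, the average in (11) is at most $4\epsilon$ except with probability $1/4$. So, with probability at least $1/2$, the codeword whose Bayes rule is nearest to the outputs on $J$ is $a$. This decoder depends only on $(X_J,M)$. Fano's inequality gives
$$B\log2+I(a;X_J)\ge\tfrac12kD\log2-\log2\ge k(\lambda/60-C).\tag{12}$$

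**Information in the interval.** We use the covering argument of [YB99]. Partition $Q$ into $u^k$ cubes of side $1/u$, where $u=\lceil\sqrt{w/k}\rceil\le C\sqrt\lambda/\kappa$. For codewords $b,b'$ in one cube, $\mathrm{KL}(f_b\|f_{b'})\le\chi^2(G_b\|G_{b'})\le2/u^2$. Conditioning on the cube containing $a$ gives
$$I(a;X_J)\le k\log u+\frac{4w}{u^2}\le k\Big(\frac\lambda{100}+\frac12\log\lambda+C\Big).$$
With (12), this yields $B\ge ck\lambda\ge c'm^\star\lambda$. ∎

### B.4 The linear-attention construction

We first need an approximation lemma for the case $\lambda\le h$. Put
$$\nu=\lceil\lambda\rceil,\qquad J=\lceil\sqrt{h/\nu}\rceil+10,\qquad K=\nu J^2\le Ch.$$
Split $\{0,\dots,K-1\}$ into the cells $I_j=[\nu j^2,\nu(j+1)^2)\cap\mathbb Z$ for $0\le j<J$. Let $r=A\nu$, where $A$ is a large absolute integer. Let $\Pi$ be the orthogonal projection, for counting measure, onto functions that are polynomials of degree at most $r$ on each cell. Its rank is at most $J(r+1)=O(\sqrt{h\lambda})$. The $\ell_1$ norms below are taken over $x<K$.

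**Lemma B.2.** *For $\theta\in[0,h]$ and $q_\theta(x)=(\theta-x)p_\theta(x)$,*
$$\|p_\theta-\Pi p_\theta\|_1+h^{-1/2}\|q_\theta-\Pi q_\theta\|_1\le Ce^{-2\lambda}.$$

*Proof.* For any function $g$ and any polynomial $P$ of degree at most $r$, Cauchy–Schwarz and the optimality of $\Pi$ give
$$\sum_{I_j}|g-\Pi g|\le|I_j|\max_{I_j}|g-P|.$$
Cells with $j<6$ have at most $11\nu\le r$ points and contribute nothing. For $j\ge6$ we have $|I_j|\le3\nu j$. Let $d_j$ be the distance from $\sqrt{\theta/\nu}$ to $[j,j+1]$, and note that $|\theta-x|\le C\sqrt h\,|\sqrt\theta-\sqrt x|$ for $x<K$.

If $d_j\ge2$, take $P=0$. By (3), the cell contributes at most $C\sqrt\nu\,e^{-3\nu d_j^2/4}$. These terms sum to at most $C\sqrt\nu\,e^{-3\nu}$.

At most five cells have $d_j<2$. For these, $\sqrt{\theta/\nu}\ge j/2$, so $|I_j|\le6\sqrt{\nu\theta}$. Formula (4) extends $p_\theta$ to a real function of a real variable $x$, with $r$-th derivative bounded by
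$$\int_{\mathbb R}|t|^re^{-\theta t^2/5}dt\le\theta^{-(r+1)/2}(Cr)^{r/2}.$$
Its Taylor polynomial $P$ of degree $r-1$ at the left endpoint of $I_j$ therefore satisfies
$$|I_j|\max_{I_j}|p_\theta-P|\le6\sqrt\nu\,(C\nu/r)^{r/2}\le6\sqrt\nu\,e^{-3\nu}$$
when $A$ is large. For $q_\theta$, use $(\theta-x)P(x)$ and $|\theta-x|\le C\sqrt{h\nu}$. The total is at most $C\nu e^{-3\nu}\le Ce^{-2\lambda}$. ∎

*Proof of Theorem 4.2.* Write $f=f_G$ and
$$b(x)=(x+1)f(x+1)-xf(x)=\int q_\theta(x)\,dG,\qquad u(x)=\frac{b(x)}{f(x)}=\theta_G(x)-x.$$
Define $b_n$ from $f_n$ in the same way, and put $M=h^2/\epsilon$. We will choose estimates $\hat f,\hat b$ that vanish for $x\ge K$, and set
$$\tilde f=\mathrm{clip}_{[\tau,1]}(\hat f),\qquad\hat u=\mathrm{clip}_{[-U,U]}(\hat b/\tilde f),\qquad\tilde\theta(x)=\mathrm{clip}_{[0,h]}\big(x+\hat u(x)\big).\tag{13}$$
We first show that $\tilde\theta$ is $\epsilon/4$-accurate, and then implement it.

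**Case $\lambda\le h$.** Take $K$ as above, and
$$\hat f=\Pi f_n,\qquad\hat b=\Pi b_n,\qquad U=20\sqrt{h\lambda},\qquad\tau=e^{-2\lambda}/K.$$
Since $K>h+U$, every $x$ with $|u(x)|\le U$ lies below $K$. For such $x$,
$$f|\hat u-u|\le\tilde f|\hat u-u|+2U|\tilde f-f|\le|\hat b-b|+3U|\tilde f-f|.$$
Also $|\tilde f-f|\le|\hat f-f|+\tau$ and $|\hat u-u|\le2U$. Average Lemma B.2 over $G$, and bound the sampling error using $\|\Pi g\|_1\le\sqrt K\|g\|_2$ and $\mathbb E\|f_n-f\|_2\le n^{-1/2}$. This gives
$$\mathbb E\sum_{|u|\le U}f(\hat u-u)^2\le CU^2e^{-2\lambda}+M^Cn^{-1/2}.$$

Where $|u|>U$, we have $(\hat u-u)^2\le16(|u|-U/2)_+^2$. By Jensen's inequality and (5), these terms total at most
$$16\,\mathbb E(|X-\theta|-U/2)_+^2\le32h\sqrt{\mathbb P(|X-\theta|\ge U/2)}\le Che^{-2\lambda}.$$

The regret weights the errors by $f_n$ instead of $f$. This costs at most $h^2\sqrt{K/n}$, because $\tilde\theta(x)=h$ is deterministic for $x\ge K$. So the regret is at most $Ch\lambda e^{-2\lambda}+M^Cn^{-1/2}$, which is below $\epsilon/4$ for $n\ge M^{C'}$.

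**Case $\lambda>h$.** Let $K$ be the least integer with $K\ge eh$ and
$$K\log\frac K{eh}\ge\lambda+\log(16h).\tag{14}$$
Take $\hat f=f_n$ and $\hat b=b_n$ on $x<K$, with $U=\infty$ and $\tau=\epsilon/(16h^2K)$.

Then $\tilde\theta$ equals Robbins' estimate clipped to $[0,h]$, unless $x\ge K$ or $f_n(x)<\tau$. The exceptional tokens contribute at most $h^2((eh/K)^K+K\tau)\le\epsilon/8$. Now (2) gives $\epsilon/4$-accuracy and claim (ii).

The right side of (14) is at most $3\lambda$. By (6), $9m^\star/(eh)\ge\sqrt{e\lambda/h}$, so $K\le\lceil9m^\star\rceil$. As $\lambda/h\to\infty$, the right side of (14) is $(1+o(1))\lambda$, and $\log(m^\star/(eh))\sim\log(e\lambda/h)$. Hence $K\le(1+o(1))m^\star$.

**Encoding step.** A head of dimension one, with query and key equal to $1$, sends the average of its values to every token. It uses one state entry.

If $\lambda>h$, we compute $f_n(0),\dots,f_n(K)$ with one such head each. After receiving $f_n(y)$, a token with count $x<K$ adds $\mathbf 1\{x=y\}f_n(y)$ to a register for $\hat f$. It adds $y(\mathbf 1\{x=y-1\}-\mathbf 1\{x=y\})f_n(y)$ to a register for $\hat b$. Indicators of integer intervals take four ReLUs. The state size is $K+1$, which gives (i).

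If $\lambda\le h$, let $(e_l)$ list the orthonormal polynomials of degree at most $r$ on each cell, extended by zero. Then
$$\langle f_n,e_l\rangle=\frac1n\sum_ie_l(X_i),\qquad\langle b_n,e_l\rangle=\frac1n\sum_iX_i\big(e_l(X_i-1)-e_l(X_i)\big).$$
Two heads compute these coefficients. Each token multiplies them by $e_l(x)$ and adds the results to its two registers. Within a cell, the values $e_l(x)$ and $e_l(x-1)$ follow the three-term recurrence of orthogonal polynomials, started from a multiple of the cell indicator.

In both cases each state entry costs $O(1)$ parameters, and $O(1)$ registers suffice.

**Decoding step.** Only the division in (13) remains. Start from $(y,z)=(\tilde f,\hat b)$ and repeatedly multiply both numbers by a common factor.

If $y\in[t,1]$, the factor $\max\{1,(2\sqrt t-y)/t\}$ moves $y$ into $[\sqrt t,1]$. Starting from $t=\tau\ge M^{-C}$, we reach $y\ge\frac12$ after $O(\log\log M)$ steps. We then use Goldschmidt's factor $2-y$, which squares $1-y$. After $O(\log\log M)$ more steps,
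$$|z-\hat b/\tilde f|=(1-y)\,|\hat b/\tilde f|\le\sqrt\epsilon/4.$$
By (6), $\log\log M=O(m^\star)$, so the total size is $O(m^\star)$. By the triangle inequality, the square root of the regret is at most $\frac34\sqrt\epsilon$.

Finally, the state entries are averages of fixed functions bounded by $2K$, and (13) is $M^C$-Lipschitz in them on this range. Rounding each to $O(\log M)$ bits changes (13) by at most $\sqrt\epsilon/4$. The bound on the division still holds, and (iii) follows. ∎

*Proof of Corollary 4.3.* The upper bounds are Theorem 4.2. If $m\le cm^\star$ with $c\le1$, then (6) gives $m\log(1+m/h)\le c\lambda$. For small $c$ and large $\lambda$, the first bound of Theorem 4.1 then exceeds $\epsilon$. The size is at least $m$.

Now fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)m^\star\rfloor$. As $\lambda/h\to\infty$, eventually $m\ge\max(h,6)$, and $(m+2)\log(Cm/h)\le(1-\eta+o(1))\lambda$. The second bound of Theorem 4.1 then exceeds $\epsilon$. ∎

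### B.5 The softmax constructions

For a token with count $x$, write $\mathrm{Att}[\ell;v]$ for the softmax average of the values $v(y)$ over all tokens $y=X_j$, with logits $\ell(x,y)$. Every logit below is a fixed polynomial in the registers of the two tokens. It is therefore an inner product of a query and a key that gated blocks compute exactly.

*Proof of Theorem 4.6(a).* Choose $K$ and $\tau$ so that $h^2(\mathbb P(X\ge K)+K\tau)\le\epsilon/2$ for all priors on $[0,h]$. Replace each count by its minimum with $K+1$, and output
$$\mathrm{clip}_{[0,h]}\Big(t(x+1)\Big(\mathrm{Att}\big[-\beta(y-x)(y-x-1)-(y-x)\log t;\ y\big]-x\Big)\Big).$$
Suppose $x<K$ and $f_n(x)\ge\tau$. As $\beta\to\infty$, the expression inside the clip tends to
$$\frac{(x+1)f_n(x+1)}{f_n(x)+f_n(x+1)/t},$$
and this tends to $\mathsf{Rob}(x)$ as $t\to\infty$. Both limits are uniform over $n$ and over such inputs.

Choose $t$ and then $\beta$ so that the error is at most $\epsilon/(4h)$. These tokens add at most $\epsilon/2$ to the regret of the clipped Robbins estimator. The other tokens add at most $\epsilon/2$. ∎

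**Remark B.3.** Theorem 4.6(a), and Theorem 4.2 apart from (iii), also hold with ordinary GELU blocks. Indeed, $\mathrm{GELU}(tu)/t\to\mathrm{ReLU}(u)$ uniformly on $\mathbb R$, and $t^2(\mathrm{GELU}(u/t)+\mathrm{GELU}(-u/t))\to\sqrt{2/\pi}\,u^2$ locally uniformly. Both constructions may begin by clipping the counts at $K+1$, after which all registers in use are bounded. On bounded inputs, attention is Lipschitz in the maximum norm uniformly in $n$. So the outputs can be approximated uniformly, at a constant factor in size.

*Proof of Theorem 4.6(b).* The network $\Gamma_\infty$ has the following five attention layers.

1. $T=\mathrm{Att}[y^2;\,y]$ and $\bar X=\mathrm{Att}[0;\,y]$.
2. $s(x)=\mathrm{Att}[-T^3(y-x)(y-x-1);\,y]-x$.
3. $\tau(x)=T^3\,\mathrm{Att}[-x\min(y,1);\,\min(y,1)]$.
4. $\sigma=\mathrm{Att}[-T^3(T\tau(y)^2-1)^2;\,\tau(y)]$.
5. $r(x)=\mathrm{Att}\big[-T^3\big(\sigma y(1-s(x))-(x+1)s(x)\big)^2;\,\sigma y\big]$.

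It outputs $\min(r(x),T\bar X)$.

Let $L=\log n$, $Y=\max_iX_i$ and $\mu=\mathbb E_G\theta$. Take $n$ large in terms of $h$ alone. The output always lies in $[0,Y\bar X]$. By (5), $\mathbb P(Y\ge u)\le ne^{-3u}$ for $u\ge L$, so the event $Y>L$ contributes $O(1/n)$ to the regret. We will also use $\mathbb E\,\theta_G(X)^2\le h\mu$.

**Case $\mu<L^{-2}$.** The rest of the regret is at most $L^2\,\mathbb E\bar X^2+h\mu=O_h(L^{-2})$.

**Case $\mu\ge L^{-2}$.** Let $z=\lceil L^{3/4}\rceil$. For $y\le z$, Jensen's inequality gives $f_G(y)\ge e^{-h}\mu^y/y!\ge n^{-1/2}$. Let $E$ be the event that $Y\le L$ and $f_n(y)\ge f_G(y)/2$ for all $y\le z$. By Chernoff's bound, $\{Y\le L\}\setminus E$ contributes at most $(L^4+h^2)(z+1)e^{-\sqrt n/8}$.

We work on $E$, where all the counts $0,\dots,z$ occur. Tokens whose logits are at least $c_hL^{3/2}$ below the maximum have total weight at most $ne^{-c_hL^{3/2}}$. This is smaller than every power of $1/n$, and we call such quantities negligible. All values being averaged are at most a power of $L$.

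*Layer 1.* Tokens with $y\le Y/2$ have negligible weight. Hence $L^{3/4}/3\le T\le L$.

*Layer 2.* Up to a negligible error, $s(x)=f_n(x+1)/(f_n(x)+f_n(x+1))$.

*Layer 3.* With $p=1-f_n(0)$, we have
$$\tau(x)=\frac{T^3pe^{-x}}{1-p+pe^{-x}}.$$
On $E$, $p\ge f_n(1)\ge e^{-h}\mu/2$ and $1-p\ge e^{-h}/2$. Thus $\tau(0)\ge1$, $\tau(z)<T^{-1/2}$, and $\tau(x+1)\ge\tau(x)/e$. So some count $y\le z$ has $T\tau(y)^2\in[e^{-2},1]$.

*Layer 4.* Tokens with $|T\tau(y)^2-1|\ge0.9$ lie at least $0.06T^3$ below the maximum logit. Hence $\frac14\le\sigma\sqrt T\le2$.

*Layer 5.* Suppose $\mathsf{Rob}(x)\le h+1$. Then $1-s(x)\ge1/(h+3)$, and $R=(x+1)s(x)/(1-s(x))$ differs negligibly from $\mathsf{Rob}(x)$. The logit equals $-T^3(1-s(x))^2(\sigma y-R)^2$.

Since $\sigma z\ge L^{1/4}/4\ge h+2$, some token has $|\sigma y-R|\le\sigma$. Tokens with $|\sigma y-R|\ge2\sigma$ therefore lie at least $3T^3\sigma^2/(h+3)^2\ge c_hL^{3/2}$ below the maximum. It follows that
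$$|r(x)-\mathsf{Rob}(x)|^2\le9\sigma^2\le CL^{-3/4}.$$

The expected fraction of tokens with $\mathsf{Rob}(x)>h+1$ is at most $\mathsf{Regret}_n(\mathsf{Rob};G)$, and $0\le r(x)\le\sigma Y\le L$ on $E$. By (2), the estimate $r$ thus incurs regret $O_h(L^{-3/4})$ on $E$.

Finally, taking the minimum with $T\bar X$ can increase the squared error only if $T\bar X<h$, and then by at most $\theta_G(x)^2$. On $E$ we have $\bar X\ge p\ge e^{-h}\mu/2$, so $T\bar X<h$ forces $\mu=O_h(L^{-3/4})$. The added regret is then at most $h\mu=O_h(L^{-3/4})$. ∎
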